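# UNIFORM ASYMPTOTIC NORMALITY OF AN M-SPACING ESTIMATOR OF THE KULLBACK-LEIBLER DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He and Song (2021) proved two central limit theorems for an $m$-spacing estimator of the Kullback-Leibler divergence, one for equal and one for unequal distributions. Both need Lipschitz densities bounded above and below, and a simulation sample size $s$ growing faster than $n^2$, where $n$ is the real-world sample size. We prove a single theorem, with no condition on densities, for a bias-corrected circular version of their estimator. Let $s$ be of order $n$, $ms\ge n$ and $m^3\log^2n=o(n)$. Standardized by its mean and standard deviation, the estimator is then asymptotically normal uniformly over all pairs of distributions on the line for which the first is continuous and the total variation distance is bounded away from one. The growth exponent $1/3$ of $m$ cannot be increased. Under moment and variation conditions on the likelihood ratio, and for suitable $m$, the mean can be replaced by the divergence. This gives confidence intervals that are uniformly valid at, near and away from equality. For the original estimator, under the original assumptions and $s\ge n$, the necessary and sufficient simulation sample sizes are the square roots of those previously required.

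## 1 INTRODUCTION

We consider inference on the Kullback-Leibler (KL) divergence $D$ between the distribution $F$ of a scalar real-world output and the distribution $G$ of a simulator's output. The data are $n$ independent observations from $F$ and $s$ from $G$. A well-calibrated simulator has $G$ close to $F$, but the analyst does not know how close. A normal approximation used for validation should therefore hold whether the two distributions are equal, nearly equal or far apart.

Logarithms of sample spacings have long been used to estimate entropy and to test fit (Vasicek 1976; Cressie 1976; van Es 1992; Baryshnikov et al. 2009). Holst and Rao (1980) study the counts of a second sample in the spacings of the first, under equality and local alternatives. He and Song (2021) build a KL estimator from such counts and prove separate central limit theorems (CLTs) for $F\ne G$ and $F=G$. They assume Lipschitz densities bounded above and below on an interval, and require $s=\omega(n^3/m^2)$ and $s=\omega(n^3/m)$, respectively.

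Other estimators allow comparable sample sizes. Berrett and Samworth (2023) prove efficiency and a uniform CLT for weighted nearest neighbor estimators in any dimension. Their classes impose smoothness, tail conditions and a lower bound on the asymptotic variance, which excludes a neighborhood of $F=G$. Holzmann and Meister (2026) need smoothness only of the likelihood ratio, but assume that it is bounded above and below and that the asymptotic variance is nonzero. The CLTs of Stein and de Frutos (2026) for a rank-based estimator take the reference distribution as known. Sreekumar et al. (2022) treat equality and inequality separately. CLTs about the mean are also known for other statistics at a fixed distribution (Bhattacharya 2020; Lin and Han 2022).

Our main result, Theorem 5, concerns a corrected estimator $\hat D_m$ and assumes no regularity beyond continuity of $F$. It shows that $\hat D_m$ is asymptotically normal about its mean whenever its standard deviation dominates $(m+\log n)(\log s)/n$, even if $F$ and $G$ change with $n$. For $s\asymp n$, $ms\ge n$ and $m^3\log^2n=o(n)$, the convergence is uniform over all pairs whose total variation distance is bounded away from one. These include equal pairs, pairs that merge at any rate, and pairs with $D=\infty$. We know of no earlier CLT for a KL estimator with this scope.

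We also compute the variance for fixed pairs and give conditions for centering at $D$. Some such condition is unavoidable, because $D$ cannot be estimated uniformly without restrictions (Pichler et al. 2020). Our results are one-dimensional and give no rate of convergence. The threshold for $m$ is determined only up to a logarithmic factor.

Several ingredients are borrowed. The digamma correction comes from Kozachenko and Leonenko (1987) and Wang et al. (2009). The conditioning method is that of Le Cam (1958) and Holst (1981), and one moment bound uses the stopping argument of Hoffmann-Jørgensen (1974). That a diverging variance can suffice for normality is familiar from urn models (Hwang and Janson 2008) and from bounded locally dependent sums (Janson 2021).

Section 2 defines the estimator, and Section 3 proves the main theorem. Section 4 treats variances, confidence intervals and the estimator of He and Song. Section 5 gives examples, one of which shows that the exponent $1/3$ is sharp.

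## 2 BACKGROUND

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_s\sim G$ be independent. Throughout, $F$ is continuous, $1\le m<n/2$, $\mu=ms/n$, and limits are taken as $n,s\to\infty$. If $F\ll G$, put $r=dF/dG$, $D=\mathbb E[\log r(X_1)]$ and $\chi^2=\mathrm{Var}[r(Y_1)]$. Otherwise $D=\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line.

With $G_s$ the empirical distribution function of the $Y_j$, the estimator of He and Song is
$$D^s_{mn}=-\frac1n\sum_{i=1}^n\log\Big(\frac n{2m}\big(G_s(X_{(i+m)})-G_s(X_{(i-m)})\big)\Big)+b_{mn},$$
where indices are truncated to $[1,n]$. Their bias correction (their equation (5)) satisfies $b_{mn}=\log(n/2m)+\psi(2m)-\psi(n)+O(m/n)$, where $\psi$ is the digamma function.

**Assumption 1** $F$ and $G$ have densities $f$ and $g$. The support of $f$ is an interval, on which both densities are Lipschitz and bounded away from zero and infinity.

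Under Assumption 1 and $m/\log n\to\infty$, their Theorem 11 states that
$$n^{1/2}(D^s_{mn}-D)\xrightarrow{D}\mathcal N(0,\mathrm{Var}[\log r(X_1)])\quad\text{if } F\ne G,\ m=o(n^{1/2}),\ s=\omega(n^3/m^2),\tag{1}$$
$$(mn)^{1/2}D^s_{mn}\xrightarrow{D}\mathcal N(0,1/6)\quad\text{if } F=G,\ m=o(n^{1/3}),\ s=\omega(n^3/m).\tag{2}$$

We make two changes to the estimator. First, we close the line into a circle and use the *windows* $I_i=(X_{(i)},X_{(i+m)}]$, $1\le i\le n$, with indices modulo $n$. Every point then lies in exactly $m$ windows. Second, we replace the logarithm by the harmonic number $H(j)=\sum_{l=1}^j1/l$, with $H(0)=0$. Let $N_i$ be the number of $Y_j$ in $I_i$, and define
$$S=\sum_{i=1}^nH(N_i),\qquad \hat D_m=H(s)-H(n-1)+H(m-1)-\frac Sn .$$
We write $\theta=\mathbb E[\hat D_m]$ and $\sigma^2=\mathrm{Var}[\hat D_m]$.

Almost surely, the counts are unchanged if we pass to $U_i=F(X_i)$ and $V_j=F(Y_j)$ on the circle $\mathbb R/\mathbb Z$, and we do so. The $U_i$ are uniform. Let $Q$ be the law of $V_j$, and let $h$ be the density of its absolutely continuous part.

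The function $F$ is one-to-one outside an $F$-null countable union of intervals. Hence, if $F\ll G$, then $h>0$ almost everywhere, $r(X_i)=1/h(U_i)$ and $r(Y_j)=\rho(V_j)$, where $\rho$ is the density of the uniform law with respect to $Q$. In particular, $1+\chi^2=\int1/h$.

The window starting at $U_1$ is $I=(U_1,U_1+T]$, where $T\sim\mathrm{Beta}(m,n-m)$ is independent of $U_1$. Thus $\mathbb E[Q(I)\mid T]=T$, and $\mathbb E[T^{-1}\int_I\varphi\mid T]=\int\varphi$ for integrable $\varphi$. For $N\sim\mathrm{Bin}(s,q)$, the formula $H(N)=\int_0^1(1-(1-t)^N)\,dt/t$ gives
$$H(s)-\mathbb E[H(N)]=-\log q-\ell(q),\qquad 0\le \ell(q):=\int_q^1\frac{(1-t)^s}{t}\,dt\le\frac{e^{-sq}}{sq}.$$
Since $\mathbb E[\log T]=H(m-1)-H(n-1)$, for finite $D$ we obtain
$$D-\theta=\mathbb E\Big[\log r(X_1)+\log\frac{Q(I)}T\Big]+\mathbb E[\ell(Q(I))].\tag{3}$$
The first term is nonnegative by Jensen's inequality, so $\theta\le D$ for every pair.

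We also need the effect of one observation. Let $\Delta_X$ and $\Delta_Y$ be the increases in $S$ caused by adding $U_n$ and $V_s$, respectively, to the remaining data. Let $L_l$ and $R_l$ count the $V_j$ between $U_n$ and the $l$th point $U_i$ to its left and right, with $R_0=0$. Let $N_i'$ be the counts without $V_s$. Listing the affected windows gives
$$\Delta_X=H(R_m)-\sum_{l=1}^m\big[H(L_{m+1-l}+R_l)-H(L_{m+1-l}+R_{l-1})\big],\qquad\Delta_Y=\sum_{i:V_s\in I_i}\frac1{N_i'+1}.\tag{4}$$
Put $p=\lceil m/2\rceil$. By concavity, the $l$th bracket is at most $H(R_l)-H(R_{l-1})$, and for $l\le p$ it is at most $H(L_p+R_l)-H(L_p+R_{l-1})$. Hence $\Delta_X\ge H(L_p)+H(R_p)-H(L_p+R_p)$, and
$$H(\min(L_p,R_p))-1\le\Delta_X\le H(R_m).\tag{5}$$

We use the Efron-Stein inequality in the following form. If $\Phi$ is a function of independent variables and $\Phi_i$ does not depend on the $i$th of them, then $\mathrm{Var}[\Phi]\le\sum_i\mathbb E[(\Phi-\Phi_i)^2]$.

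## 3 CENTRAL LIMIT THEOREM FOR ARBITRARY G

We begin with a lemma that transfers a CLT from independent counts to counts with a fixed total. All objects in it belong to a triangular array.

**Lemma 2** Let $\eta_1,\dots,\eta_k$ be independent, let $\eta_0$ be constant, and let $w_j=w_j(\eta_{j-1},\eta_j)$ satisfy $\mathbb E[w_j\mid\eta_{j-1}]=0$. Let $A_j=A_j(\eta_j)$ have one or two independent coordinates, each Poisson or a sum of independent geometric variables. Suppose $A=\sum_jA_j$ has an integer mean. Let $a_j$ be $A_j-\mathbb EA_j$ with each coordinate divided by the standard deviation of that coordinate of $A$. Put $W=\sum_jw_j$, and assume
$$\sum_j\mathbb E[w_j^4+|a_j|^4]\to0,\qquad\mathrm{Var}[W]\to t^2<\infty,\qquad\mathrm{Cov}\Big(W,\sum_ja_j\Big)\to0.$$
Then, under $\mathbb P^*=\mathbb P(\,\cdot\mid A=\mathbb EA)$, $W$ converges to $\mathcal N(0,t^2)$ in distribution and with its first two moments.

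*Proof.* For an index set $J$, put $p_l(J)=\sum_{j\in J}\mathbb E[a_{jl}^2]$ and $v(J)=\sum_{j\in J}\mathbb E[w_j^2]$. Single indices have uniformly vanishing weights.

Suppose that each $p_l(J)$ stays bounded away from zero. The coordinates of $\sum_{j\in J}A_j$ satisfy Lyapunov's CLT and have log-concave laws on the integers. For such laws the CLT implies the uniform local limit theorem (Bender 1973). Therefore, on $\sigma(\eta_j:j\notin J)$,
$$\frac{d\mathbb P^*}{d\mathbb P}=\prod_lp_l(J)^{-1/2}\exp\Big(-\frac{Z_l^2}{2p_l(J)}\Big)+o(1),\qquad Z=\sum_{j\notin J}a_j,\tag{6}$$
with a uniform error. In particular, this density is eventually bounded by an absolute constant if every $p_l(J)\ge1/3$.

Cut the index range at the medians of the weights $p_l$. This gives at most three intervals, and the density bound applies to the sum of the $w_j$ over each. By Burkholder's inequality and 1-dependence, each such sum has fourth moment under $\mathbb P$ at most
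$$C\,\mathbb E\Big[\Big(\sum_jw_j^2\Big)^2\Big]\le C\Big(\mathrm{Var}[W]^2+3\sum_j\mathbb E[w_j^4]\Big).$$
Thus $\mathbb E^*[W^4]=O(1)$, and it suffices to prove convergence in distribution.

Fix a large integer $K$. For each $l$, divide the indices into $K$ intervals of $p_l$-weight $1/K+o(1)$, and select one on which $v+\sum_{l'}p_{l'}\le C/K$. Let $J$ be the union of the selected intervals. Let $W'$ be the sum of those $w_j$ with $j-1,j\notin J$. Then $\mathbb E[(W-W')^2]\le C/K+o(1)$. The difference $W-W'$ depends only on indices in or adjacent to $J$, so the density bound gives the same estimate under $\mathbb P^*$.

Pass to a subsequence along which the $p_l(J)$ and the covariance matrix of $(W',Z)$ converge. Any linear combination of $(W',Z)$ is a sum of 1-dependent martingale differences $\zeta_j$ with $\sum\mathbb E[\zeta_j^4]\to0$. Hence $\mathrm{Var}[\sum\zeta_j^2]\to0$. By the martingale CLT (Hall and Heyde 1980, Theorem 3.2), $(W',Z)$ converges under $\mathbb P$ to a centered Gaussian vector $(\mathsf W,\mathsf Z)$.

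By (6), the limit law of $W'$ under $\mathbb P^*$ is that of $\mathsf W$ given $\mathsf Z+\mathsf Z'=0$. Here $\mathsf Z'$ is an independent centered Gaussian vector chosen so that $\mathsf Z+\mathsf Z'$ is standard. This law is centered normal with variance $\mathrm{Var}[\mathsf W]-|\mathrm{Cov}(\mathsf W,\mathsf Z)|^2$. Since
$$\mathrm{Cov}(W',Z)=\mathrm{Cov}\Big(W',\sum_ja_j\Big)=o(1)+O(K^{-1/2}),$$
the variance is $t^2+O(1/K)$. Consequently $\limsup|\mathbb E^*[e^{iuW}]-e^{-u^2t^2/2}|\le C_uK^{-1/2}$ for each $u$. Let $K\to\infty$. □

The next lemma applies this to bounded local statistics. It does not compare the variance with the number of terms, which allows it to cover the degenerate case $F=G$.

**Lemma 3** Partition the circle into cells $1,\dots,k$, and let $\eta_j$ be the pair of unordered subsamples in cell $j$. Let $\Phi=\sum_{j=2}^k\xi_j(\eta_{j-1},\eta_j)$, where the $\xi_j$ are defined on all finite configurations and take values in $[0,1]$. The cells, the functions and $Q$ may vary with $n$. If $\mathrm{Var}[\Phi]\to\infty$, then $\Phi$, standardized by its mean and standard deviation, converges to $\mathcal N(0,1)$.

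*Proof.* In this proof, $\mathbb P$ is the law under which the two sample sizes are independent Poisson variables with means $n$ and $s$. The $\eta_j$ are then independent. Let $A_j$ be the pair of counts in cell $j$, so that the actual law of the data is $\mathbb P^*$.

The martingale differences $d_j=\mathbb E[\Phi\mid\eta_1,\dots,\eta_j]-\mathbb E[\Phi\mid\eta_1,\dots,\eta_{j-1}]$ depend only on $(\eta_{j-1},\eta_j)$, and $|d_j|\le2$. Let $\alpha_l$ be the regression coefficient of $\Phi$ on the $l$th total count. By Mecke's formula, $\alpha_l$ is the expected change in $\Phi$ when one point is added to that sample, so $|\alpha_l|\le2$. Define
$$z_j=\sum_l\alpha_l(A_{jl}-\mathbb EA_{jl}),\quad w_j=d_j-z_j,\quad u_j=\mathbb E[z_j^2],\quad v_j=\mathbb E[w_j^2].$$
The sum $W=\sum w_j$ is uncorrelated with both totals. Under $\mathbb P^*$ it differs from $\Phi$ by a constant.

We claim that
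$$\mathbb E[w_j^4]\le C(1+u_j)v_j,\tag{7}$$
and that this holds for any $d_j$ bounded by 2. Drop the index $j$ and put $b=1+\sqrt u$. Give the points of the cell independent uniform arrival times. Then $z=z(1)$ for a centered Lévy process $z(\cdot)$ with jumps bounded by 2, and $\mathbb E[z(t)^4]\le3u^2+4u$ for $t\le1$.

Let $E$ be the event that $|z(t)|>2+3b$ for some $t\le1$. Outside $E$ we have $|w|\le7b$, which contributes at most $49b^2v$ to $\mathbb E[w^4]$. On $E$, apply the strong Markov property at the first passage time, when $2+3b\le|z(t)|\le4+3b$. By Chebyshev's inequality, the remaining increment is at most $2b$ in absolute value with probability at least $3/4$, and then $|w|\ge b$. Hence $\mathbb P(E)\le4v/(3b^2)$. The same decomposition gives $\mathbb E[w^4;E]\le Cb^4\,\mathbb P(E)$, and (7) follows.

Let $\kappa^2=\max(\mathrm{Var}[W],\mathrm{Var}^*[W])$, which tends to infinity. Call cell $j$ *heavy* if its length, its $Q$-mass or $u_j/\kappa^2$ exceeds $\kappa^{-1/2}$. Since $\sqrt{v_j}\ge\sqrt{u_j}-2$ and $\sum v_j\le\kappa^2$, there are $O(\kappa^{1/2})$ heavy cells.

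For each heavy $j$, replace $d_j$ and $d_{j+1}$ by zero. This changes $W$ by $O(\kappa^{1/2})$ at every configuration. Then use independent random labels to split each heavy cell into finitely many parts that are not heavy, giving each part $d=0$. For the resulting array, (7) yields $\sum\mathbb E[w_j^4]=O(\kappa^{7/2})$. Also $\sum\mathbb E|a_j|^4\le C(\kappa^{-1/2}+1/n+1/s)$.

Along any subsequence with $\mathrm{Var}[W]/\kappa^2\to t^2$, Lemma 2 now applies to the modified sum divided by $\kappa$. It shows that, under $\mathbb P^*$, $W/\kappa$ converges to $\mathcal N(0,t^2)$ with two moments. The definition of $\kappa$ forces $t=1$. □

It remains to bound the variance from below. For $\varepsilon\in(0,1)$, let $\mathcal P_\varepsilon$ be the set of all pairs with $F$ continuous and total variation distance $d_{TV}(F,G)\le1-\varepsilon$.

**Lemma 4** There are constants $c_\varepsilon,C_\varepsilon>0$ such that $\sigma^2\ge c_\varepsilon n/(ms^2)$ for every pair in $\mathcal P_\varepsilon$, provided $\mu\ge1$ and $n/m\ge C_\varepsilon$.

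*Proof.* Condition on the $U_i$, and put $q_i=Q(I_i)$. The second-order Hoeffding projection of $S$, as a function of the $V_j$, has kernel
$$-\sum_i\beta_i(1_{I_i}(y)-q_i)(1_{I_i}(y')-q_i),\qquad\beta_i=\mathbb E\Big[\frac1{(N+1)(N+2)}\Big],\quad N\sim\mathrm{Bin}(s-2,q_i).$$
Therefore
$$\mathrm{Var}[S\mid U]\ge\binom s2\sum_{i,j}\beta_i\beta_j\big(Q(I_i\cap I_j)-q_iq_j\big)^2.\tag{8}$$

Let $\mathcal G$ be the set of $i$ with $\varepsilon m/(2n)\le q_i\le32m/(\varepsilon^2n)$. Since $\int\min(h,1)\ge\varepsilon$, the numbers $\tilde q_i=\int_{I_i}\min(h,1)\le\min(q_i,|I_i|)$ sum to at least $\varepsilon m$. Those with $\tilde q_i\ge\varepsilon m/(2n)$ sum to at least $\varepsilon m/2$.

As $\mathbb E\sum|I_i|^2\le2m^2/n$, we have $\sum|I_i|^2\le4m^2/n$ with probability at least $1/2$. On that event, the Cauchy-Schwarz inequality shows that at least $\varepsilon^2n/16$ indices satisfy the lower bound defining $\mathcal G$. At most $\varepsilon^2n/32$ violate the upper bound, because $\sum q_i=m$. So $|\mathcal G|\ge\varepsilon^2n/32$.

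For $i\in\mathcal G$, Jensen's inequality gives $\beta_i\ge c/\mu^2$. Moreover,
$$\sum_{i,j\in\mathcal G}Q(I_i\cap I_j)=\int\Big(\sum_{i\in\mathcal G}1_{I_i}\Big)^2dQ\ge\Big(\sum_{i\in\mathcal G}q_i\Big)^2\ge cm^2.$$
At most $2nm$ ordered pairs of windows overlap. Over the overlapping pairs in $\mathcal G$, the sum of $Q(I_i\cap I_j)-q_iq_j$ is thus at least $cm^2-Cm^3/n$. This exceeds $cm^2/2$ when $n/m$ is large. By Cauchy-Schwarz, the sum of their squares is at least $cm^3/n$. Now (8) gives $\mathrm{Var}[S]\ge cs^2\mu^{-4}m^3/n=cn^3/(ms^2)$. □

We can now state the main result.

**Theorem 5** Let $F$ be continuous and $G$ arbitrary.

(a) Let $m$, $F$ and $G$ depend on $n$ in any way. If $n\sigma/\big((m+\log n)\log s\big)\to\infty$, then
$$(\hat D_m-\theta)/\sigma\xrightarrow{D}\mathcal N(0,1).\tag{9}$$

(b) If $ms\ge n$ and $m(m+\log n)^2s^2\log^2s=o(n^3)$, then for every $\varepsilon\in(0,1)$,
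$$\sup_{(F,G)\in\mathcal P_\varepsilon}\ \sup_x\Big|\mathbb P\Big(\frac{\hat D_m-\theta}\sigma\le x\Big)-\mathbb P(\mathcal N(0,1)\le x)\Big|\to0.$$
For $s\asymp n$, the second condition is equivalent to $m^3\log^2n=o(n)$.

*Proof.* Put $M=m+\log n$ and $B=96MH(s)$. The hypothesis of Part (a) says that $\mathrm{Var}[S]/B^2\to\infty$. Since $0\le S\le nH(s)$, it implies $n/M\to\infty$.

Divide the circle into $k=\lfloor n/(24M)\rfloor$ equal arcs. Call an arc *regular* if it contains between $m$ and $96M$ of the $U_i$. Its expected count lies in $[24M,48M]$. By Chernoff's bound, all arcs are regular except with probability at most $2n^{-2}$.

If arcs $j-1$ and $j$ are both regular, every window starting in the first ends in one of the two. In that case, let $\xi_j$ be the sum of $H(\min(N_i,s))$ over these windows. Otherwise let $\xi_j=0$. Then $\xi_j$ depends only on the data in these two arcs, and $0\le\xi_j\le B$.

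When all arcs are regular, $\sum_{j=2}^k\xi_j$ omits only the windows starting in arc $k$. Hence
$$\Big\|S-\sum_{j=2}^k\xi_j\Big\|_2\le B+\sqrt2\,H(s)\le2B.$$
Lemma 3, applied to $\sum\xi_j/B$, proves Part (a).

The conditions of Part (b) imply $n/m\to\infty$. By Lemma 4, the hypothesis of Part (a) then holds along every sequence of pairs in $\mathcal P_\varepsilon$. Uniformity follows by choosing pairs that nearly attain the supremum. □

Part (b) allows fixed $m$, atoms in $G$ and different supports. Some overlap is necessary, since $\hat D_m$ is constant when $F$ and $G$ are carried by disjoint intervals. The upper restriction on $s$ enters only through Lemma 4. For fixed pairs with $\chi^2<\infty$, the next section removes it.

## 4 EXPLICIT VARIANCES AND CENTERING AT THE DIVERGENCE

We first identify $\sigma$ for fixed pairs, still without smoothness conditions.

**Theorem 6** Fix $F\ll G$, and suppose $m\to\infty$, $m=o(n)$ and $\mu\to\infty$.

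(a) If $\chi^2<\infty$, then
$$\hat D_m-\theta=\frac1n\sum_{i=1}^n(\log r(X_i)-D)-\frac1s\sum_{j=1}^s(r(Y_j)-1)+\mathcal R,\qquad\mathbb E[\mathcal R^2]=o\Big(\frac1n+\frac1s\Big).$$
If in addition $\mathrm{Var}[\log r(X_1)]>0$, or $F\ne G$ and $s=O(n)$, then (9) holds with $\sigma^2\sim\mathrm{Var}[\log r(X_1)]/n+\chi^2/s$.

(b) If $\chi^2=\infty$, then $s\sigma^2\to\infty$, and (9) holds provided $(m+\log n)\log s=O(n/\sqrt s)$.

(c) If $F=G$, then (9) holds with $\sigma^2\sim(1+n/s)^2/(3mn)$.

*Proof.* For almost every $x$, the measure $Q$ has derivative $h(x)\in(0,\infty)$ at $x$. Given $U_n=x$, the law of large numbers gives $R_{\lfloor tm\rfloor}/\mu\to th(x)$ in probability for each $t\in(0,1]$. By monotonicity, the convergence is uniform in $t$. The same holds for $L_l$, and for the corresponding counts given $V_s=x$.

All window counts in (4) are therefore $\mu h(x)(1+o_p(1))$, uniformly. In particular, the brackets in (4) sum to $1+o_p(1)$. With $Z=(s/n)\Delta_Y$ and an absolute constant $c_0$, we obtain, given $U_n=x$ and $V_s=x$ respectively,
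$$\Delta_X-\log\mu-c_0\xrightarrow{p}\log h(x),\qquad Z\xrightarrow{p}1/h(x).\tag{10}$$
We shall also use
$$\frac1{Q(I)}\le\frac1{T^2}\int_I\frac1h,\qquad\mathbb E\Big[\frac1{(N+1)\cdots(N+j)}\Big]\le(sq)^{-j}\quad\text{for }N\sim\mathrm{Bin}(s-1,q).\tag{11}$$
The first bound is Cauchy-Schwarz. The second is a standard binomial identity with positive terms discarded.

*Part (a).* We have $\mathbb E[R_m]=\mu$. Applying (11) to windows of order $p$ gives $\mathbb E[1/(R_p+1)]=O(1/\mu)$, and likewise for $L_p$. By (5), $\mathbb E[\exp|\Delta_X-\log\mu|]$ is bounded. Hence $\Delta_X-\log\mu-c_0-\log h(U_n)\to0$ in $L^2$.

For $Z$, note that
$$\frac1{(N+1)^2}\le\min\Big\{\frac2{(N+1)(N+2)},\ \frac1{(N+1)(N+2)}+\frac3{(N+1)(N+2)(N+3)}\Big\}.$$
Applying Cauchy-Schwarz to the $m$ terms of $\Delta_Y$, and then (11), gives
$$\mathbb E[Z^2]\le\mathbb E\Big[\Gamma\min\Big(2,1+\frac3{sQ(I)}\Big)\Big],\qquad\Gamma=\frac m{nT^2}\int_I\frac1h.$$
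Now $\Gamma\to1/h(U_1)$ in probability, and $\mathbb E[\Gamma]=\frac{m(n-1)}{n(m-1)}\int1/h$. So $\Gamma$ converges in $L^1$. Since $sQ(I)\to\infty$ in probability, $\limsup\mathbb E[Z^2]\le\int1/h=\mathbb E[\rho(V_s)^2]$.

By (10) and Fatou's lemma,
$$\liminf\mathbb E[Z\rho(V_s)]=\liminf\int\mathbb E[Z\mid V_s=x]\,dx\ge\int1/h.$$
Hence $Z-\rho(V_s)\to0$ in $L^2$. The Efron-Stein inequality now shows that $S-\sum_i\log h(U_i)-(n/s)\sum_j\rho(V_j)$ has variance $o(n+n^2/s)$. This is the expansion, and the classical CLT gives the last assertion.

*Part (b).* The first-order Hoeffding projection gives $s\sigma^2\ge\mathrm{Var}\big[\mathbb E[Z\mid V_s]\big]$. By (11), $\mathbb E[Z]\le1$. By (10) and Fatou's lemma, the second moment of $\mathbb E[Z\mid V_s]$ has lower limit at least $\int h^{-2}h=\infty$. Thus $s\sigma^2\to\infty$, and Theorem 5(a) applies.

*Part (c).* Starting from $U_1$, let $c_1,\dots,c_n$ count the $V_j$ in the successive 1-spacings. This vector is uniform over the nonnegative integer vectors with sum $s$. Its law is thus $\mathbb P^*$, where under $\mathbb P$ the $c_i$ are independent geometric variables with mean $s/n$ (Holst and Rao 1980).

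Under $\mathbb P$, a sum $N$ of $m$ consecutive $c_i$ has mean $\mu$ and variance $\mu^2\nu^2$, where $\nu^2=1/m+1/\mu\to0$. The $j$th cumulant of $\zeta=(N-\mu)/(\mu\nu)$ is $O(\nu^{j-2})$ for $j\ge2$. All moments of $\zeta$ are therefore bounded.

Extend $H$ to real arguments by the digamma function, and expand it to second order at $\mu$. On $\{N\ge\mu/2\}$, the remainder is at most $C\nu^3|\zeta|^3$. The complementary event has probability $O(\nu^j)$ for every $j$. There the remainder is at most $C+\log^+(\mu/(N+1))$. This has bounded moments, because $N$ is a gamma mixture of Poisson variables and so $\mathbb E[\mu/(N+1)]\le m/(m-1)$. The remainder thus has $L^4$ norm $O(\nu^3)$.

Let $\phi(N)$ be the residual of $H(N)$ after linear regression on $1$ and $N$. Since $\mu^2H''(\mu)\to-1$ and $\mathbb E[\zeta^3]\to0$,
$$\big\|\phi(N)+\tfrac12\nu^2(\zeta^2-1)\big\|_4=o(\nu^2).$$
For windows at lag $|l|<m$, the covariance of the two $\zeta^2$ is $2(1-|l|/m)^2+O(\nu^2)$. The covariances of the $\phi(N_i)$ over all lags therefore sum to $(1+o(1))m\nu^4/3$. Put $\tau^2=nm\nu^4/3$.

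Under $\mathbb P^*$ we have $\sum N_i=ms$, so $S-\sum\phi(N_i)$ is constant. Group the $c_i$ into consecutive blocks $\eta_j$ of between $m$ and $2m$ terms. The windows starting in the last block contribute $O(m\nu^2)=o(\tau)$ in $L^2(\mathbb P)$. By (6), the same holds in $L^2(\mathbb P^*)$.

Let $W$ be the sum of $\phi(N_i)/\tau$ over the other windows. It is uncorrelated with $\sum c_i$, and $\mathrm{Var}[W]\to1$. Its martingale differences depend on two adjacent blocks. They and the $a_j$ have fourth moments $O(m^2/n^2)$, and there are at most $n/m$ blocks. Lemma 2 gives (9) with $\sigma^2\sim\tau^2/n^2=(1+n/s)^2/(3mn)$. □

The variance in Part (a) is the efficient one of Berrett and Samworth (2023). To replace $\theta$ by $D$, we use the following condition, with constants $\lambda\ge1$ and $K_0\ge1$.

**Assumption 7** $F\ll G$ and $\mathbb E[r(X_1)^\lambda]\le K_0$. For some version of $r$ and all $t\ge1$, the function $\max(-t,\min(t,\log r))$ has total variation at most $K_0t$.

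For some $K_0$, this holds under Assumption 1. It also holds whenever the moment is finite and $r$ has finitely many monotone pieces.

**Lemma 8** Under Assumption 7 with $m\ge2\lambda$, we have $0\le D-\theta\le C\big(m(\log n)/n+\mu^{-\lambda}\big)$, where $C$ depends only on $\lambda$ and $K_0$.

*Proof.* Put $t=\log n$. The ratio $T/Q(I)$ is a $G$-average of $r$ over the window. The first integrand in (3) is therefore at most the oscillation of the truncated logarithm over the closed window, plus
$$(\log r(X_1)-t)^++(\log(Q(I)/T)-t)^+.$$
The oscillations over the $n$ windows sum to at most $m(K_0+2)t$, so their mean is $O(mt/n)$. The two positive parts have means at most $K_0^{1/\lambda}/n$ and $1/n$.

For the second term of (3), use $\ell(q)\le C(sq)^{-\lambda}$. Jensen's inequality gives $Q(I)^{-\lambda}\le T^{-\lambda-1}\int_Ih^{-\lambda}$. The term is thus at most $CK_0\,\mathbb E[(sT)^{-\lambda}]\le C\mu^{-\lambda}$. □

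Batching removes the need to estimate $\sigma$. Divide the data into a fixed number $b\ge2$ of batches, each with sample sizes $n$ and $s$. Let $\bar D$ and $\hat\sigma$ be the sample mean and standard deviation of the $b$ estimates. Let $t_\alpha$ be the upper $\alpha$ quantile of Student's distribution with $b-1$ degrees of freedom.

**Corollary 9** Let $s\asymp n$ and $m=\lfloor n^\gamma\rfloor$.

(a) Let $\lambda>2$ and $1/(2\lambda-1)<\gamma<1/3$. Uniformly over the pairs satisfying Assumption 7 with given $\lambda$ and $K_0$, $(\hat D_m-D)/\sigma$ converges to $\mathcal N(0,1)$, and the interval $\bar D\pm t_{\alpha/2}\hat\sigma/\sqrt b$ covers $D$ with probability tending to $1-\alpha$.

(b) Let $\lambda>1$ and $1/(2\lambda)<\gamma<1/2$. For a fixed pair $F\ne G$ satisfying Assumption 7,
$$(\hat D_m-D)\big/\big(\mathrm{Var}[\log r(X_1)]/n+\chi^2/s\big)^{1/2}\xrightarrow{D}\mathcal N(0,1).$$

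*Proof.* Under Assumption 7, Jensen's inequality gives $1-d_{TV}(F,G)=\int\min(h,1)\ge1/(1+K_0^{1/\lambda})$. Lemma 4 then gives $\sigma\ge cn^{-(1+\gamma)/2}$. In Part (a), Lemma 8 shows that $D-\theta=o(\sigma)$ uniformly. Apply Theorem 5(b), and then the continuous mapping theorem to the $b$ independent estimates along an arbitrary sequence of pairs.

In Part (b), Lemma 8 gives $D-\theta=o(n^{-1/2})$, and Theorem 6(a) applies. □

By Theorem 6, the interval in Part (a) has length of order $n^{-1/2}$ for fixed $F\ne G$ and $(mn)^{-1/2}$ for $F=G$. The user need not know which case holds.

Finally, we return to the uncorrected estimator.

**Corollary 10** Suppose Assumption 1 holds, $m/\log n\to\infty$ and $s\ge n$.

(a) If $F\ne G$ and $m=o(n^{1/2})$, the convergence in (1) holds if and only if $s=\omega(n^{3/2}/m)$.

(b) If $F=G$ and $m=o(n^{1/3})$, the convergence in (2) holds if and only if $s=\omega(n^{3/2}/m^{1/2})$.

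*Proof.* We compare $D^s_{mn}$ with $\hat D_{2m}$. In this proof, $\theta$ and $\mu$ refer to order $2m$. Let $g_0$ be the $G$-mass outside the support of $f$. Then $Q$ consists of an atom $g_0$ at zero and a density $h$ that is Lipschitz on $[0,1]$ and bounded above and below.

By Chernoff's bound, the following holds with probability tending to one. All counts used by $D^s_{mn}$ are within constant factors of $\mu$. The counts in the $2m$ windows that wrap around are within constant factors of $\mu+g_0s$.

The two estimators share their other $n-2m$ windows, and $\psi(N+1)-\log N\sim1/(2N)$. On this event, therefore,
$$D^s_{mn}-\hat D_{2m}=\Lambda+\delta+O(m/n),\qquad\delta=\frac{2m}n\log\Big(1+\frac{g_0n}{2m}\Big),\qquad\frac c\mu\le\Lambda\le\frac C\mu.$$

The first integrand in (3) is $O(T)$ if the window does not wrap around. If it does, which has conditional probability $T$, the integrand is $\log(1+g_0/T)+O(1)$. Also $|\log(1+g_0/T)-\log(1+g_0/\mathbb ET)|\le|\log(T/\mathbb ET)|$. The second term of (3) is $O(\mu^{-2})$, as in Lemma 8. Thus $D-\theta=\delta+O(m/n+\mu^{-2})$.

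Combining these estimates, with probability tending to one,
$$D^s_{mn}-D=(\hat D_{2m}-\theta)+\Lambda'+O(m/n),\qquad \frac{cn}{ms}\le\Lambda'\le\frac{Cn}{ms}.$$
Multiply by $n^{1/2}$ in Part (a) and by $(mn)^{1/2}$ in Part (b). The last term then vanishes in the limit. By Theorem 6, the first term has a centered normal limit, possibly degenerate, along any subsequence on which $n/s$ converges.

The stated condition on $s$ says exactly that the scaled $\Lambda'$ vanishes. It also implies $n/s\to0$, which gives the variances in (1) and (2). If the condition fails, the scaled $\Lambda'$ stays above a positive constant along a subsequence, which rules out a centered normal limit. □

## 5 EXAMPLES

The examples in this section are analytical. Let $G=\mathcal N(0,1)$, so that no truncation of the support is involved.

For $F=\mathcal N(\delta,1)$, the ratio $r$ is monotone and $\mathbb E[r(X_1)^\lambda]=\exp(\lambda(\lambda+1)\delta^2/2)$. For any $\gamma\in(0,1/3)$, Corollary 9(a) thus holds uniformly over $\delta$ in a bounded set. This includes $\delta=0$ and sequences $\delta\to0$ of any speed.

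For $F=\mathcal N(0,v)$, the moment is finite exactly when $v<1+1/\lambda$. With suitable $\gamma$, Corollary 9(b) covers every $v<2$ other than $v=1$. For $v\ge2$ we have $\chi^2=\infty$, so the usual asymptotic variance does not exist. Theorems 5(b) and 6(b) still give normality about the mean.

The last example shows that Theorem 5(b) fails just above its range of $m$, even for nearly equal distributions.

**Proposition 11** Let $s=n$, $m=o(n)$ and $m^3/(n\log n)\to\infty$. There are pairs with $d_{TV}(F,G)\to0$ for which no centering and scaling of $\hat D_m$ converges to $\mathcal N(0,1)$.

*Proof.* Let $F$ be uniform, and let $J$ be an arc of length $4m/n$. Let $G$ put mass $1/n$ at the midpoint of $J$ and spread the rest uniformly outside $J$. The number $Z$ of observations at the midpoint converges to a Poisson variable with mean one.

Let $S'_j$ be the statistic $S$ computed from the first $j$ terms of an independent sequence that is uniform outside $J$. With probability tending to one, all windows are shorter than $2m/n$. In a natural coupling we then have $S=mH(Z)+S'_{n-Z}$. By (4) and (11), $0\le\mathbb E[S'_j-S'_{j-1}]\le n/j$, with nonnegative increments. Hence $S'_n-S'_{n-Z}=O_p(1)$.

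We next bound $\mathrm{Var}[S'_n]$. Put $\delta=(\log n/m)^{1/2}$ and $m'=m/(1-4m/n)$. By Chernoff's bound, the following statements hold outside an event of probability $O(n^{-4})$, also after deleting any one observation.

- Every arc made of $m$ or $m+1$ consecutive spacings has length $(1+O(\delta))m/n$.
- Every such arc that avoids $J$ contains $(1+O(\delta))m'$ of the $V_j$.
- Every run of $\lceil C\log n\rceil$ consecutive spacings outside $J$ contains some $V_j$.

If the added observation is farther than $2m/n$ from $J$, then (4) shows that $\Delta_X$ and $\Delta_Y$ are within $O(\delta)$ of constants. These constants are $O(\log n)$ and $O(1)$, respectively.

The added observation is closer to $J$ with probability $O(m/n)$. In that case $|\Delta_X|=O(\log n)$ by (5). A window with $l$ spacings entirely outside $J$ has $N_i'+1\ge c(l+1)/\log n$. Among the $m$ windows containing the added $V$, each value $l<m$ occurs at most twice. Hence $\Delta_Y=O(\log^2n)$.

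The Efron-Stein inequality now gives
$$\mathrm{Var}[S'_n]=O\big(n(\log n)/m+m\log^4n\big)=o(m^2).$$
Therefore $(S-\mathbb E[S_n'])/m$ converges in distribution to $H$ evaluated at a Poisson variable with mean one. This limit is nondegenerate and discrete, so the convergence of types theorem completes the proof. □

For $s=n$, uniform asymptotic normality thus holds when $m=o(n^{1/3}/\log^{2/3}n)$, and fails when $m=\omega(n^{1/3}\log^{1/3}n)$ and $m=o(n)$. We leave the range between these bounds open.

## REFERENCES

Baryshnikov, Y., M. D. Penrose, and J. E. Yukich. 2009. "Gaussian limits for generalized spacings". *Annals of Applied Probability* 19(1):158–185.

Bender, E. A. 1973. "Central and local limit theorems applied to asymptotic enumeration". *Journal of Combinatorial Theory, Series A* 15:91–111.

Berrett, T. B., and R. J. Samworth. 2023. "Efficient functional estimation and the super-oracle phenomenon". *Annals of Statistics* 51(2):668–690.

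Bhattacharya, B. B. 2020. "Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs". *Annals of Statistics* 48(5):2879–2903.

Cressie, N. 1976. "On the logarithms of high-order spacings". *Biometrika* 63(2):343–355.

Hall, P., and C. C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

He, L., and E. Song. 2021. "Nonparametric Kullback-Liebler divergence estimation using m-spacing". In *Proceedings of the 2021 Winter Simulation Conference*.

Hoffmann-Jørgensen, J. 1974. "Sums of independent Banach space valued random variables". *Studia Mathematica* 52:159–186.

Holst, L. 1981. "Some conditional limit theorems in exponential families". *Annals of Probability* 9(5):818–830.

Holst, L., and J. S. Rao. 1980. "Asymptotic theory for some families of two-sample nonparametric statistics". *Sankhyā, Series A* 42:19–52.

Holzmann, H., and A. Meister. 2026. "Local polynomial density ratio estimation". arXiv:2609.38412.

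Hwang, H.-K., and S. Janson. 2008. "Local limit theorems for finite and infinite urn models". *Annals of Probability* 36(3):992–1022.

Janson, S. 2021. "A central limit theorem for m-dependent variables". arXiv:2108.12263.

Kozachenko, L. F., and N. N. Leonenko. 1987. "Sample estimate of the entropy of a random vector". *Problems of Information Transmission* 23:95–101.

Le Cam, L. 1958. "Un théorème sur la division d'un intervalle par des points pris au hasard". *Publications de l'Institut de Statistique de l'Université de Paris* 7:7–16.

Lin, Z., and F. Han. 2022. "Limit theorems of Chatterjee's rank correlation". arXiv:2204.08031.

Pichler, G., P. Piantanida, and G. Koliander. 2020. "On the estimation of information measures of continuous distributions". arXiv:2002.02851.

Sreekumar, S., Z. Goldfeld, and K. Kato. 2022. "Limit distribution theory for f-divergences". arXiv:2211.11184.

Stein, V., and J. M. de Frutos. 2026. "Approximating f-divergences with rank statistics". arXiv:2601.22784.

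van Es, B. 1992. "Estimating functionals related to a density by a class of statistics based on spacings". *Scandinavian Journal of Statistics* 19(1):61–72.

Vasicek, O. 1976. "A test for normality based on sample entropy". *Journal of the Royal Statistical Society, Series B* 38(1):54–59.

Wang, Q., S. R. Kulkarni, and S. Verdú. 2009. "Divergence estimation for multidimensional densities via k-nearest-neighbor distances". *IEEE Transactions on Information Theory* 55(5):2392–2405.
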